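\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\numberwithin{equation}{section}
\DeclareMathOperator{\Prox}{Prox}
\newcommand{\cH}{\mathcal{H}}

\title{Cosmic Accumulation Sets and the Norms\\ That Force Cosmic Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bauschke, Douglas, and Moursi conjectured that the iterates of a non-expansive operator on Euclidean space with no fixed point converge in direction, and Ryu gave a planar counter example. This paper determines all counter examples at the level of limit sets: the possible sets of limit directions in $\mathbb{R}^n$ are exactly the continua of the sphere with angular diameter at most $\pi/2$. Each occurs for the proximal operator of a real analytic convex function, with iterates that outrun any given sublinear rate. We also characterize the limit sets in all finite dimensional strictly convex spaces and, in infinite dimensional Hilbert space, the strong limit sets and (up to isometric embedding) the weak ones. Finally, we classify the finite dimensional normed spaces in which the conjecture holds. It fails for every norm on the plane, but holds for a generic norm in each dimension $n\ge3$.
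\end{abstract}

\section{Introduction}
Let $X\neq\{0\}$ be a real Hilbert space or a finite dimensional real normed space, with unit sphere $S$ and closed unit ball $B$. We write $\cH$ for $X$ in the Hilbert case. Let $T:X\to X$ be non-expansive \emph{without fixed points}, and let
\[
x^{k+1}=T(x^k),\qquad k=0,1,\dots.
\]
We are interested in the directions along which $x^k$ escapes.

Write $\hat x=x/\|x\|$. A \emph{cosmic accumulation point} of $T$ is a weak limit of $\hat x^{k_j}$ along a subsequence with $\|x^{k_j}\|\to\infty$. Denote the set of these points by $Q(T)$, or just $Q$. The strong limits among them form the set $Q\cap S$. In finite dimensions $\|x^k\|\to\infty$, and $T$ \emph{converges cosmically} if $Q$ is a single point.

The speed of escape is the minimal displacement
\[
\tau(T)=\inf_{x\in X}\|T(x)-x\|.
\]
If $\tau(T)>0$, then $\hat x^k$ converges in Hilbert space by Pazy \cite{pazy}, and in finite dimensional strictly convex spaces by Kohlberg and Neyman \cite{kn}. Karlsson \cite[Problem~4.6]{k02} asked about the case $\tau(T)=0$, and Bauschke et al.\ \cite{bdm} conjectured cosmic convergence in Euclidean space.

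Ryu \cite{ryu} refuted the conjecture. He built a piecewise linear convex function on $\mathbb{R}^2$ whose proximal operator has both $(2,1)/\sqrt5$ and $(1,1)/\sqrt2$ in $Q$. Guti\'errez and Karlsson \cite{gk} then asked what the limit set can be when it is not a point. One may also ask which feature of the Euclidean plane makes a counter example possible. We address both questions.

\subsection{Contribution and organization}
A \emph{continuum} is a non-empty compact connected set, and a \emph{weak continuum} is a continuum for the weak topology. A subset of $\cH$ is \emph{acute} if any two of its elements have non-negative inner product.

Section~\ref{s:prelim} collects the standard tools.

Section~\ref{s:hilbert} constructs counter examples in Hilbert space. Every acute continuum in $S$ is $Q(T)$ for an operator $T=I-\nabla f=\Prox_g$ with $f$ and $g$ convex and real analytic. Moreover, $\|x^k\|$ can be made to exceed any given $\rho(k)=o(k)$ eventually. In infinite dimensions we also prescribe weak limit sets inside the ball, and strong limit sets that are neither compact nor connected.

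Section~\ref{s:norms} constructs counter examples for other norms.

Section~\ref{s:pos} proves the converses, which give the three main results. Theorem~\ref{thm:hilbert} describes the sets $Q(T)$ in Hilbert space; in $\mathbb{R}^n$ they are exactly the acute continua in $S$. Theorem~\ref{thm:sc} describes them in every finite dimensional strictly convex space. Theorem~\ref{thm:class} shows that the conjecture holds in a finite dimensional space $X$ if and only if $X$ is strictly convex and no $1$-complemented subspace of $X$ carries two different contractive projections with one dimensional kernel. A generic norm in dimension at least $3$ satisfies this condition. Section~\ref{ss:existing} compares these results with earlier work.

\section{Preliminaries}
\label{s:prelim}
Write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$. For $K\subseteq\cH$, write $K^*$ for the dual cone $\{x\,|\,\langle x,q\rangle\ge0\text{ for all }q\in K\}$. The convex cone generated by an acute set is acute.

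For non-zero $x$ and $y$ we have
\begin{equation}
\|\hat x-\hat y\|\le 2\|x-y\|/\|x\|.
\label{eq:hat}
\end{equation}
Two orbits stay a bounded distance apart, so $Q$ does not depend on $x^0$. We take $x^0=0$ throughout. Then
\begin{equation}
\|x^{k+m}-x^k\|\le\|x^m\|.
\label{eq:shift}
\end{equation}

\begin{fact}[\cite{pazy,kn}]
\label{fact:rate}
For any non-expansive $U:X\to X$, we have $\|U^m(0)\|/m\to\tau(U)$. If $X$ is a Hilbert space, or is finite dimensional and strictly convex, then $U^m(0)/m$ converges strongly.
\end{fact}

\begin{fact}[\cite{bp} and Theorem~1.2 of \cite{lins}]
\label{fact:escape}
Let $T$ be non-expansive without fixed points. In Hilbert space, $\{x^k\}$ is unbounded. In a finite dimensional normed space, $\|x^k\|\to\infty$.
\end{fact}
In particular, $Q\neq\emptyset$. In infinite dimensions $\|x^k\|\to\infty$ can fail \cite{gk}, and we do not assume it.

\begin{lem}
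\label{lem:chain}
In a compact metric space, the accumulation points of a sequence with $d(p_n,p_{n+1})\to0$ form a continuum. Every continuum $K$ arises in this way from a sequence in $K$.
\end{lem}
\begin{proof}
Suppose the accumulation set splits into two non-empty compact sets at distance $3\delta>0$. Eventually the sequence stays within $\delta$ of their union and has steps shorter than $\delta$. It then stays near only one of them, a contradiction.

Conversely, fix $p\in K$. By connectedness, for each $n$ there is a finite chain in $K$ from $p$ to $p$ that has steps shorter than $1/n$ and visits a $1/n$-net of $K$. Concatenate these chains.
\end{proof}
The lemma applies to the weak topology on the unit ball of a separable Hilbert space. That topology is given by the metric $\sum_i2^{-i}|\langle x-y,e_i\rangle|\le\|x-y\|$, where $\{e_i\}$ is an orthonormal basis.

In finite dimensions, a sequence of non-expansive maps that is bounded at $0$ has a subsequence converging locally uniformly, by the Arzel\`a--Ascoli theorem. We call the non-expansive limit a \emph{limit map}.

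A set $F\subseteq X$ is a \emph{retract} if some non-expansive $\Pi:X\to F$ is the identity on $F$. A linear projection is \emph{contractive} if its norm is at most $1$, and its range is then \emph{$1$-complemented}. Part (a) of the next lemma is due to Bruck \cite{bruck} and part (c) to Lindenstrauss \cite{lind}. We include the short finite dimensional proofs.

\begin{lem}
\label{lem:retract}
Let $X$ be finite dimensional and strictly convex.
\begin{itemize}
\item[(a)] The common fixed point set of a family of non-expansive maps $X\to X$, if non-empty, is a closed convex retract. In particular, retracts are closed and convex, and a non-empty intersection of retracts is a retract.
\item[(b)] If $F$ is a retract and $x\in F$, the tangent cone $\overline{\mathbb{R}_+(F-x)}$ is a retract.
\item[(c)] A linear subspace that is a retract is $1$-complemented.
\end{itemize}
\end{lem}
\begin{proof}
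(a) The set $F$ in question is closed. It is convex because, by strict convexity, a point of a segment is determined by its distances to the endpoints. Translate so that $0\in F$. By the Lindel\"of property, $F$ is the common fixed point set of a sequence $P_1,P_2,\dots$ from the family. Put $P=\sum_n2^{-n}P_n$. Since $\|P_n(x)\|\le\|x\|$, strict convexity shows that $P(x)=x$ exactly when $x\in F$.

For $0<t<1$, let $\Pi_t(x)$ be the unique solution $z$ of $z=(1-t)x+tP(z)$. Then $\Pi_t$ is non-expansive and fixes $F$ pointwise. A limit map as $t\to1$ retracts $X$ onto $F$.

(b) Let $\Pi$ be a retraction onto $F$. The map $z\mapsto(\Pi(x+tz)-x)/t$ takes values in the tangent cone. It fixes any given point of $\mathbb{R}_+(F-x)$ once $t>0$ is small. Take a limit map as $t\to0$.

(c) Let $\Pi$ retract $X$ onto a subspace $L$ with basis $\{e_i\}$. Convolving $\Pi$ with a smooth probability density supported in $B$ gives a smooth non-expansive $G:X\to L$ with $\|G(x)-\Pi(x)\|\le1$. Let $A_N$ be the average of the derivative $DG$ over $\{\sum_it_ie_i\,|\,|t_i|\le N\}$. Then $A_N:X\to L$ is linear with norm at most $1$, and integrating in $t_i$ gives $\|A_Ne_i-e_i\|\le1/N$. A limit map is a contractive projection onto $L$.
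\end{proof}

\section{Counter examples: prescribed limit sets in Hilbert space}
\label{s:hilbert}
We make the iterates follow a polygonal path whose edges have prescribed directions. Each edge is far longer than the previous ones and is traversed far more slowly. The first subsection works in any norm.

\subsection{General construction}
\label{ss:general}
Let $q_1,q_2,\dots\in S$ satisfy $\|q_{j+1}-q_j\|\to0$, and let $0\le\rho(k)=o(k)$. Put $s_j=2^{-j^2}$. Choose lengths $R_j\ge2$ with
\begin{equation}
R_j\ge j(R_1+\dots+R_{j-1}),\qquad
\rho(k)\le\frac{s_{j+1}}{(j+1)^2}\,k\quad\text{for all }k\ge R_j.
\label{eq:R}
\end{equation}
These conditions only ask that each $R_j$ be large, so further lower bounds may be added. Define
\[
y_0=0,\qquad y_j=y_{j-1}+R_jq_j,\qquad a_j=s_j/R_j.
\]
Note that
\[
\sum_ja_j\le\tfrac12,\qquad R_1+\dots+R_j\le2R_j,\qquad
\sum_{i>j}s_i\le2s_{j+1},\qquad \frac{js_{j+1}}{s_j}\to0.
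\]

\begin{lem}
\label{lem:shadow}
Let $T:X\to X$ be non-expansive. Assume there is a $C$ such that
\begin{equation}
\|T(z)-z-a_j(y_j-z)\|\le Cs_{j+1}
\qquad\text{for all }j\ge1,\ z\in[y_{j-1},y_j].
\label{eq:track}
\end{equation}
Then $T$ has no fixed point, $\tau(T)=0$, $\|x^k\|\to\infty$, and $\rho(k)=o(\|x^k\|)$. The sequences $\{\hat x^k\}$ and $\{q_j\}$ have the same weak accumulation points and the same strong accumulation points.
\end{lem}
\begin{proof}
Taking $z=y_j$ gives $\tau(T)=0$. Let $n_j=\lceil j/a_j\rceil\le2jR_j/s_j$ and $N_j=n_1+\dots+n_j$, with $N_0=0$. Stage $j$ consists of the times $k=N_{j-1}+m$ with $0\le m<n_j$. For such $k$, put
\[
r_k=R_j\bigl(1-(1-a_j)^m\bigr),\qquad z^k=y_{j-1}+r_kq_j.
\]
Since $ma_j\le j$, and $1-e^{-t}\ge t/(2j)$ for $0\le t\le j$, we have
\begin{equation}
r_k\ge ms_j/(2j).
\label{eq:progress}
\end{equation}

By \eqref{eq:track}, $\|T(z^k)-z^{k+1}\|\le Cs_{j+1}$ during stage $j$, except that at the last step we must add $R_j(1-a_j)^{n_j}\le e^{-j}R_j$. The errors of stage $j$ therefore sum to at most
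\[
\bigl(2Cjs_{j+1}/s_j+e^{-j}\bigr)R_j=o(R_j).
\]
By \eqref{eq:R}, the errors of stages $1,\dots,j$ also sum to $o(R_j)$. As $T$ is non-expansive and $x^0=z^0$, the distance $\|x^k-z^k\|$ is at most the sum of the errors before time $k$. With \eqref{eq:progress} we get
\[
\|x^k-z^k\|\le o(R_{j-1})+Cms_{j+1}=o(R_{j-1}+r_k)
\]
as $j\to\infty$, uniformly over stage $j$. Also $y_{j-1}=R_{j-1}q_j+o(R_{j-1})$, by \eqref{eq:R} and $\|q_j-q_{j-1}\|\to0$. Hence
\[
x^k=(R_{j-1}+r_k)(q_j+o(1))
\]
in norm, uniformly over stage $j$. This proves every assertion except the one about $\rho$.

For that one, note that $N_{j-1}\le4jR_{j-1}/s_j$, so \eqref{eq:progress} gives $k\le4j(R_{j-1}+r_k)/s_j$. Since $k\ge n_{j-1}\ge R_{j-1}$, condition \eqref{eq:R} gives $\rho(k)\le4(R_{j-1}+r_k)/j$.
\end{proof}

\subsection{Design of an analytic potential}
\begin{lem}
\label{lem:analytic}
Let $\{q_j\}\subset\cH$ be an acute sequence of unit vectors with $\|q_{j+1}-q_j\|\to0$, and let $0\le\rho(k)=o(k)$. There are real analytic convex functions $f,g:\cH\to\mathbb{R}$ such that $T=I-\nabla f=\Prox_g$ satisfies the conclusions of Lemma~\ref{lem:shadow}.
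\end{lem}
\begin{proof}
Replace each $q_j$ by the normalization of $q_j+j^{-2}(q_1+\dots+q_{j-1})$. This moves $q_j$ by $O(1/j)$, and afterwards $\langle q_i,q_j\rangle>0$ for all $i,j$.

Let $\sigma(t)=\frac12(t+\sqrt{t^2+1})$. Then $0<\sigma'<1$ and $0<\sigma(t)-t_+\le\frac12$, and $\sigma(t)\to0$ as $t\to-\infty$. In addition to \eqref{eq:R}, take $R_j$ so large that
\[
a_j\le s_{j+2},\qquad \sigma(-R_j\langle q_i,q_j\rangle)\le s_{j+2}\quad\text{for all }i<j.
\]
Define
\[
f(x)=\sum_{i=1}^\infty a_i\int_{\langle q_i,y_i\rangle}^{\langle q_i,y_i-x\rangle}\sigma(t)\,dt.
\]
The function $\sigma$ is holomorphic on the strip $|\operatorname{Im}t|<1$, where $|\sigma(t)|\le|t|+1$. So the $i$th term is holomorphic on the tube $\|\operatorname{Im}x\|<1$ in the complexification of $\cH$, and is bounded there by $a_i\|x\|(2R_i+\|x\|+1)$. Since $\sum_ia_iR_i<\infty$, the series converges uniformly on bounded subsets of the tube. Thus $f$ is real analytic and may be differentiated term by term. We get $0\preceq\nabla^2f\preceq\frac12I$ and
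\[
T(x)=x-\nabla f(x)=x+\sum_{i=1}^\infty a_i\,\sigma(\langle q_i,y_i-x\rangle)\,q_i.
\]

The function $h=\frac12\|\cdot\|^2-f$ satisfies $\frac12I\preceq\nabla^2h\preceq I$. So $T=\nabla h$ is non-expansive and is an analytic diffeomorphism of $\cH$. Let $g=h^*-\frac12\|\cdot\|^2$, where $h^*$ is the convex conjugate. Then $\nabla g=T^{-1}-I$ is analytic with positive semidefinite derivative. Hence $g$ is analytic and convex, and $T=(I+\nabla g)^{-1}=\Prox_g$.

It remains to check \eqref{eq:track}. Let $z\in[y_{j-1},y_j]$, and split the series for $T(z)-z$.
\begin{itemize}
\item For $i\le j-2$, we have $\langle q_i,y_i-z\rangle\le-R_{j-1}\langle q_i,q_{j-1}\rangle$. These terms contribute at most $s_{j+1}$ in total.
\item For $i=j-1$, the argument of $\sigma$ is non-positive. This term contributes at most $a_{j-1}\le s_{j+1}$.
\item The vector $y_j-z$ is a non-negative multiple of $q_j$. So the term $i=j$ differs from $a_j(y_j-z)$ by at most $a_j\le s_{j+1}$.
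\item For $i>j$, we have $\|y_i-z\|\le2R_i$. These terms contribute at most $\sum_{i>j}3a_iR_i\le6s_{j+1}$.
\end{itemize}
So \eqref{eq:track} holds with $C=9$.
\end{proof}

\subsection{Choice of the directions}
\begin{thm}
\label{thm:build}
Let $0\le\rho(k)=o(k)$. In each case below there is an operator $T=I-\nabla f=\Prox_g$ on $\cH$ with the stated property, such that $f$ and $g$ are convex and real analytic, $T$ has no fixed point, $\tau(T)=0$, and $\rho(k)=o(\|x^k\|)$.
\begin{itemize}
\item[(a)] If $K\subseteq S$ is an acute continuum, then $Q(T)=K$.
\item[(b)] If $K\subseteq B$ is a separable acute weak continuum and $K^*$ contains a weakly null sequence of unit vectors, then $Q(T)=K$.
\item[(c)] If $\dim\cH=\infty$ and $K\subseteq S$ is closed, separable, and acute, then $Q(T)\cap S=K$.
\end{itemize}
\end{thm}
\begin{proof}
Part (a) follows from Lemmas~\ref{lem:chain} and \ref{lem:analytic}. For (b) and (c) we build a continuous path $u:[1,\infty)\to S$ with acute image. We then apply Lemma~\ref{lem:analytic} to $q_j=u(t_j)$, where $t_j\uparrow\infty$ includes all positive integers and is fine enough that $\|q_{j+1}-q_j\|\to0$. Below, $t=n+\theta$ with $n$ an integer and $0\le\theta<1$.

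(b) Let $v_m\in K^*\cap S$ be weakly null. Inductively, let $w_n$ be the normalization of
\[
v_m+\sum_{i<n}|\langle v_m,w_i\rangle|\,w_i,
\]
where $m\ge n$ is so large that the sum has norm less than $1/n$. By induction, $w_n\in K^*$ and $\langle w_n,w_i\rangle\ge0$ for $i<n$. So $K\cup\{w_1,w_2,\dots\}$ is acute, and $w_n\rightharpoonup0$.

Lemma~\ref{lem:chain}, applied in the closed span of $K$, gives $p_n\in K$ with $p_{n+1}-p_n\rightharpoonup0$ and with weak accumulation set $K$. Put
\[
p(t)=(1-\theta)p_n+\theta p_{n+1},\qquad w(t)=(1-\theta)w_n+\theta w_{n+1}.
\]
Then $\|p(t)\|\le1$, $\|w(t)\|^2\ge\frac12$, and $\langle p(t),w(t)\rangle\ge0$. So there is a unique $\lambda(t)\ge0$ for which $u(t)=p(t)+\lambda(t)w(t)$ has norm $1$. It satisfies $\lambda(t)\le\sqrt2$ and is continuous by the quadratic formula. The image of $u$ is acute, and $u(t)-p_{\lfloor t\rfloor}\rightharpoonup0$. Hence the weak accumulation set of $\{q_j\}$ is $K$.

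(c) If $K$ is empty, apply (b) to $\{0\}$. Otherwise choose $p_n\in K$ with strong accumulation set $K$. By Zorn's lemma, $K$ lies in a maximal acute set $C\subseteq\cH$. Maximality gives $C=C^*$, so $C$ is a closed convex self-dual cone.

Choose an orthonormal sequence $\{e_n\}$ with $e_n$ orthogonal to $p_n$ and $p_{n+1}$. Moreau's decomposition gives $e_n=w_n-w_n'$ with orthogonal $w_n,w_n'\in C$. Changing the sign of $e_n$ if necessary, we have $\frac12\le\|w_n\|^2=\langle w_n,e_n\rangle\le1$. Let $u(t)$ be the normalization of
\[
z(t)=(1-\theta)p_n+\theta p_{n+1}+\theta(1-\theta)w_n\in C.
\]
Since $1/\sqrt2\le\|z(t)\|\le5/4$, the path $u$ is continuous and
\[
\langle u(t),e_n\rangle\ge\tfrac25\,\theta(1-\theta).
\]
Suppose $u(t)\to q$ strongly along a sequence $t\to\infty$. The left side then tends to $0$, so $\theta(1-\theta)\to0$. Thus the distance from $u(t)$ to $K$ tends to $0$, and $q\in K$. Conversely $u(n)=p_n$, so every point of $K$ is a strong accumulation point of $\{q_j\}$.
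\end{proof}

\section{Counter examples: other norms}
\label{s:norms}
In this section $X$ is finite dimensional. We first find a substitute for acuteness, and then exhibit sets that satisfy it.

\subsection{Admissible sets}
Call $K\subseteq S$ \emph{admissible} if for every $q\in K$ there is a non-expansive $P:X\to X$ with
\begin{equation}
P(-q)=0,\qquad P(tp)=tp\quad\text{for all }p\in K,\ t\ge0.
\label{eq:adm}
\end{equation}
For a Euclidean norm, admissible means acute. Indeed, \eqref{eq:adm} gives $t\le\|tp+q\|$ for all $t\ge0$, so $\langle p,q\rangle\ge0$. Conversely, for acute $K$ take $P(x)=x+\langle x,q\rangle_-\,q$.

\begin{thm}
\label{thm:build2}
Let $X$ be strictly convex, let $K\subseteq S$ be an admissible continuum, and let $0\le\rho(k)=o(k)$. There is a non-expansive $T:X\to X$ without fixed points such that $Q(T)=K$, $\tau(T)=0$, and $\rho(k)=o(\|x^k\|)$.
\end{thm}
\begin{proof}
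Let $F$ be the convex cone generated by $K$. A map $P$ as in \eqref{eq:adm} fixes $F$ pointwise, by Lemma~\ref{lem:retract}(a).

We claim that $P$ can be chosen to send the whole ray $-\mathbb{R}_+q$ to $0$. For $\delta>0$ and integers $i\ge0$, consider the non-expansive map
\[
G_i(x)=\delta P(x/\delta+iq)-i\delta q.
\]
It sends $-(i+1)\delta q$ to $-i\delta q$. It fixes $F-i\delta q$, which contains $F$ and the points $-l\delta q$ with $0\le l\le i$. So $G_0\circ G_1\circ\dots\circ G_{N-1}$ fixes $F$ and sends $-l\delta q$ to $0$ for $l=0,\dots,N$. Take $\delta=N^{-1/2}$ and a limit map as $N\to\infty$. This proves the claim.

By Lemma~\ref{lem:chain}, choose $q_j\in K$ with $\|q_{j+1}-q_j\|\to0$ and accumulation set $K$. Let $P_j$ be the map of the claim for $q_j$. In the notation of Section~\ref{ss:general}, define
\[
T(x)=x+\sum_{i=1}^\infty a_i\bigl(y_i+P_i(x-y_i)-x\bigr).
\]
The $i$th term has norm at most $2a_i\|x-y_i\|$, so the series converges. The operator $T$ is a convex combination of non-expansive maps, and so is non-expansive.

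Let $z\in[y_{j-1},y_j]$. For $i<j$ the $i$th term vanishes at $z$, because $z-y_i\in F$. The $j$th term equals $a_j(y_j-z)$. The remaining terms contribute at most $\sum_{i>j}4s_i\le8s_{j+1}$. Lemma~\ref{lem:shadow} completes the proof.
\end{proof}

\subsection{Two sources of cosmic divergence}
\begin{lem}
\label{lem:two}
Let $X$ be strictly convex. Assume a $1$-complemented subspace $Y\subseteq X$ has two different contractive projections $E_1,E_2:Y\to Y$ with one dimensional kernel. Then $S$ contains an admissible arc that is not a point.
\end{lem}
\begin{proof}
Write $E_ix=x-\phi_i(x)u_i$, with $\phi_i$ linear and $\phi_i(u_i)=1$. The point $E_ix$ has least norm on the line $x+\mathbb{R}u_i$, and such a point is unique by strict convexity. So $E_i$ is determined by its kernel, and $u_1,u_2$ are linearly independent. Changing the signs of $u_2$ and $\phi_2$ if necessary, assume $\phi_2(u_1)\ge0$.

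For $c\ge0$, define $M_i^c:Y\to Y$ by
\[
M_i^c(x)=x+\min\{c,\phi_i(x)_-\}\,u_i.
\]
The function $t\mapsto\min\{c,t_-\}$ is non-increasing and $1$-Lipschitz. So for any $x,y\in Y$ there is a $\theta\in[0,1]$ with
\[
M_i^c(x)-M_i^c(y)=((1-\theta)I+\theta E_i)(x-y).
\]
Hence $M_i^c$ is non-expansive.

Let $w=u_2+\phi_1(u_2)_-\,u_1$, and let $K$ be the arc of unit vectors in $\mathbb{R}_+u_1+\mathbb{R}_+w$. Both $\phi_1$ and $\phi_2$ are non-negative at $u_1$ and at $w$. So every $M_i^c$ fixes $\mathbb{R}_+K$ pointwise.

Any $q\in K$ has the form $c_1u_1+c_2u_2$ with $c_1,c_2\ge0$, and then $\phi_2(q)\ge c_2$. Therefore
\[
M_2^{c_2}(-q)=-c_1u_1,\qquad M_1^{c_1}(-c_1u_1)=0.
\]
If $E$ is a contractive projection of $X$ onto $Y$, then $P=M_1^{c_1}\circ M_2^{c_2}\circ E$ satisfies \eqref{eq:adm}.
\end{proof}

The second source is a segment in the sphere. The following construction is that of Kohlberg and Neyman \cite{kn}, slowed down to make $\tau(T)=0$.

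\begin{lem}
\label{lem:flat}
If $X$ is not strictly convex, some non-expansive $T$ without fixed points has $\tau(T)=0$ and does not converge cosmically.
\end{lem}
\begin{proof}
There are distinct $u_1,u_2\in S$ and a functional $\phi$ with $\|\phi\|=\phi(u_1)=\phi(u_2)=1$. Let $u(s)=u_1$ if $n!\le s<(n+1)!$ for some odd $n$, and let $u(s)=u_2$ otherwise. The curve $\gamma(t)=\int_0^tu(s)\,ds$ is $1$-Lipschitz, and $\phi(\gamma(t))=\|\gamma(t)\|=t$ for $t\ge0$. So
\[
T(x)=\gamma\bigl(\sqrt{\phi(x)^2+1}\bigr)
\]
is non-expansive, and $x^k=\gamma(\sqrt k)$. Thus $T$ has no fixed point, and $\tau(T)=0$ by Fact~\ref{fact:rate}. The times $k=(n!)^2$ show that $u_1,u_2\in Q$.
\end{proof}

\section{Positive results}
\label{s:pos}
We now show that the constructions above account for all limit sets and for all spaces with cosmic divergence. Throughout, $T$ denotes a non-expansive operator on the whole space without fixed points.

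\subsection{Results in Hilbert space}
The next lemma is stated as Theorem~5.1 in \cite{ryu}. The proof there uses $\|x^{k+1}-x^k\|\to0$, which can fail for general non-expansive operators, as noted in \cite[Section~3]{gk}. Averaging over a block of steps removes that assumption.

\begin{lem}
\label{lem:sep}
If $X=\cH$ and $\tau(T)=0$, then $\langle T(x)-x,q\rangle\ge0$ for all $x\in\cH$ and $q\in Q$.
\end{lem}
\begin{proof}
Let $\|x^{k_j}\|\to\infty$ and $u_j=\hat x^{k_j}\rightharpoonup q$. Fix $x$ and $m\ge1$. Since $I-T$ is monotone,
\[
\bigl\langle(T(x)-x)-(x^{k+1}-x^k),\,x^k-x\bigr\rangle\ge0.
\]
Take $k_j\le k<k_j+m$. By \eqref{eq:shift}, the first vector is bounded and the second is $x^{k_j}+O(1)$ as $j\to\infty$. Dividing by $\|x^{k_j}\|$ gives
\[
\langle T(x)-x,u_j\rangle\ge\langle x^{k+1}-x^k,u_j\rangle-o(1).
\]
Summing over these $m$ values of $k$ gives
\[
m\langle T(x)-x,u_j\rangle\ge\langle x^{k_j+m}-x^{k_j},u_j\rangle-o(1)\ge-\|x^m\|-o(1).
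\]
So $\langle T(x)-x,q\rangle\ge-\|x^m\|/m$. The right side tends to $0$ by Fact~\ref{fact:rate}.
\end{proof}

\begin{thm}
\label{thm:hilbert}
In any Hilbert space $\cH$, the set $Q(T)$ is a separable acute weak continuum in $B$. Moreover, the following hold for $K\subseteq\cH$.
\begin{itemize}
\item[(a)] If $\dim\cH<\infty$, then $K=Q(T)$ for some $T$ if and only if $K$ is an acute continuum in $S$.
\item[(b)] If $\dim K^\perp=\infty$, then $K=Q(T)$ for some $T$ if and only if $K$ is a separable acute weak continuum in $B$.
\item[(c)] If $\dim\cH=\infty$, then $K=Q(T)\cap S$ for some $T$ if and only if $K$ is a closed separable acute subset of $S$.
\end{itemize}
In each case, $T$ can be chosen with all the properties listed in Theorem~\ref{thm:build}.
\end{thm}
\begin{proof}
If $\tau(T)>0$, then $Q$ is a single unit vector by Fact~\ref{fact:rate}. Assume $\tau(T)=0$. For $q\in Q$, Lemma~\ref{lem:sep} shows that $\langle x^k,q\rangle$ is non-decreasing, and it starts at $0$. So $x^k\in Q^*$ for all $k$, and $Q$ is acute.

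If $Q=\{0\}$, the first assertion is clear. Otherwise take $q\in Q\setminus\{0\}$. Then $\langle x^k,q\rangle$ is unbounded and non-decreasing, so $\|x^k\|\to\infty$. By \eqref{eq:hat} and \eqref{eq:shift}, $\|\hat x^{k+1}-\hat x^k\|\to0$. Lemma~\ref{lem:chain}, applied in the closed span of the orbit, shows that $Q$ is a separable weak continuum.

This proves the first assertion, and with it the necessity in (a)--(c). Theorem~\ref{thm:build} gives the sufficiency. For (b), use an orthonormal sequence in $K^\perp\subseteq K^*$.
\end{proof}

An infinite dimensional $\cH$ embeds linearly and isometrically into itself with infinite codimension. So (b) describes all weak limit sets up to such an embedding.

The hypothesis of (b) cannot simply be dropped. Let $C$ be the self-dual cone $\{x\in\ell^2\,|\,x_1\ge\|(x_2,x_3,\dots)\|\}$, and let $K=C\cap B$. This is a separable acute weak continuum containing $0$. If $Q=K$, then $x^k\in K^*=C$. The first coordinate of $\hat x^k$ is then at least $1/\sqrt2$, which contradicts $0\in Q$.

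\subsection{Results for general norms}
Now let $X$ be finite dimensional. In place of the inner product, we use the response of $T$ to a constant perturbation. Write $T+w$ for the map $x\mapsto T(x)+w$.

\begin{lem}
\label{lem:drift}
Let $X$ be strictly convex and $\tau(T)=0$. For $q\in Q$ and $t\ge0$,
\[
\lim_{m\to\infty}\frac1m(T+tq)^m(0)=tq.
\]
\end{lem}
\begin{proof}
Put $U=T+tq$. By Fact~\ref{fact:rate}, the limit $w$ exists and $\|w\|=\tau(U)\le t$. Fix $\varepsilon>0$ and a subsequence with $\hat x^{k_j}\to q$.

We first find approximate fixed points far away in the direction $q$. The maps $T_j(x)=T(x+x^{k_j})-x^{k_j}$ satisfy $\|T_j^m(0)\|\le\|x^m\|$ by \eqref{eq:shift}. Passing to a subsequence, they converge to a limit map $T_\infty$ with the same bounds. So $\tau(T_\infty)=0$ by Fact~\ref{fact:rate}. Choose $z$ with $\|T_\infty(z)-z\|<\varepsilon$, and put $b_j=x^{k_j}+z$. Then
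\[
\|b_j\|\to\infty,\qquad\hat b_j\to q,\qquad\|T(b_j)-b_j\|<\varepsilon\quad\text{for large }j.
\]

For fixed $y$, the unit vector $u_j$ pointing from $y$ to $b_j$ tends to $q$. For large $j$ we have $\|y+tu_j-b_j\|=\|y-b_j\|-t$, and therefore
\[
\|y+tq-b_j\|=\|y-b_j\|-t+o(1).
\]
Taking $y=T(x)$, we obtain for each fixed $x$
\[
\|U(x)-b_j\|\le\|x-b_j\|-(t-\varepsilon)+o(1).
\]
Apply this at $x=0,U(0),\dots,U^{m-1}(0)$, with $m$ fixed. Let $\phi_j$ be a functional of norm $1$ with $\phi_j(b_j)=\|b_j\|$. Then
\[
\phi_j(U^m(0))\ge\|b_j\|-\|b_j-U^m(0)\|\ge m(t-\varepsilon)-o(1).
\]
Let $\phi$ be an accumulation point of $\{\phi_j\}$. Then $\|\phi\|=\phi(q)=1$, and $\phi(U^m(0))\ge m(t-\varepsilon)$ for every $m$. So $\|w+tq\|\ge\phi(w)+t\ge2t-\varepsilon$.

Since $\varepsilon$ was arbitrary, $\|w+tq\|\ge2t$. Together with $\|w\|\le t$, strict convexity gives $w=tq$.
\end{proof}

\begin{thm}
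\label{thm:sc}
Let $X$ be finite dimensional and strictly convex. A set $K\subseteq S$ is $Q(T)$ for some $T$ if and only if it is an admissible continuum. In that case $T$ can be chosen with $\tau(T)=0$.
\end{thm}
\begin{proof}
Theorem~\ref{thm:build2} gives the sufficiency. Conversely, $Q$ is a continuum by Fact~\ref{fact:escape}, \eqref{eq:hat}, \eqref{eq:shift}, and Lemma~\ref{lem:chain}. We show it is admissible.

If $\tau(T)>0$, then $Q=\{q\}$ by Fact~\ref{fact:rate}. Take $P(x)=\phi(x)_+\,q$, where $\|\phi\|=\phi(q)=1$.

Assume $\tau(T)=0$. For $n\ge1$, the orbit of $T^n$ is $\{x^{nk}\}_{k\ge0}$. So $T^n$ has no fixed point and $\tau(T^n)=0$. Also $Q(T^n)=Q$ by \eqref{eq:hat} and \eqref{eq:shift}. Using Fact~\ref{fact:rate}, define
\[
V_n(w)=\lim_{m\to\infty}\frac1m(T^n+w)^m(0).
\]
This map has three properties.
\begin{itemize}
\item It is non-expansive, since $\|(T^n+w)^m(0)-(T^n+w')^m(0)\|\le m\|w-w'\|$ by induction on $m$.
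\item It fixes $\mathbb{R}_+Q$ pointwise, by Lemma~\ref{lem:drift} applied to $T^n$.
\item It sends $-x^n$ to $0$, since $0$ is a fixed point of $T^n-x^n$.
\end{itemize}
So the non-expansive map $w\mapsto V_n(\|x^n\|w)/\|x^n\|$ fixes $\mathbb{R}_+Q$ pointwise and sends $-\hat x^n$ to $0$. Given $q\in Q$, take a limit map along a subsequence with $\hat x^n\to q$. It satisfies \eqref{eq:adm}.
\end{proof}

A large admissible set forces the space to have many contractive projections. This turns the conjecture into a question of linear geometry.

\begin{thm}
\label{thm:class}
For a finite dimensional normed space $X$, the following are equivalent.
\begin{itemize}
\item[(i)] Every non-expansive $T:X\to X$ without fixed points converges cosmically.
\item[(ii)] Every such $T$ with $\tau(T)=0$ converges cosmically.
\item[(iii)] $X$ is strictly convex, and every $1$-complemented subspace $Y\subseteq X$, including $X$ itself, has at most one contractive projection $Y\to Y$ with one dimensional kernel.
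\end{itemize}
\end{thm}
\begin{proof}
Clearly (i) implies (ii). Lemmas~\ref{lem:two} and \ref{lem:flat} and Theorem~\ref{thm:build2} show that (ii) implies (iii).

Assume (iii), and let $Q=Q(T)$. Let $F$ be the common fixed point set of all non-expansive maps $X\to X$ that fix $\mathbb{R}_+Q$ pointwise. By Lemma~\ref{lem:retract}(a), $F$ is a closed convex retract. It is a cone, because this family of maps is invariant under $P\mapsto P(t\,\cdot)/t$ for $t>0$. By Theorem~\ref{thm:sc}, $Q$ is admissible, so
\begin{equation}
q\in F\quad\text{and}\quad-q\notin F\qquad\text{for all }q\in Q.
\label{eq:onesided}
\end{equation}
Let $Y$ be the span of $F$. It is the tangent cone of $F$ at a relative interior point, so it is $1$-complemented by Lemma~\ref{lem:retract}(b) and (c). By \eqref{eq:onesided}, $F\ne Y$.

We claim that $F$ is a half-space of $Y$. A closed convex set with non-empty interior is the intersection of its tangent half-spaces, meaning those that support it at a point where the supporting hyperplane is unique \cite[Theorem~18.8]{rock}. Let $D$ be a tangent half-space of $F$ in $Y$. Since $F$ is a cone, the boundary of $D$ contains $0$, and $D$ is the tangent cone of $F$ at the point of tangency. So $D$ is a retract, and by symmetry so is $-D$. By Lemma~\ref{lem:retract}(a) and (c), the hyperplane $L=D\cap(-D)$ of $Y$ is $1$-complemented in $X$.

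Restricting the projection to $Y$ gives a contractive projection of $Y$ with range $L$ and one dimensional kernel. By (iii), all tangent half-spaces therefore have the same boundary $L$. Since $F$ spans $Y$, it is one of the two half-spaces bounded by $L$. This proves the claim.

Now let $q\in Q$. Since $L\subseteq F$, \eqref{eq:onesided} gives $q\notin L$. A map $P$ as in \eqref{eq:adm} fixes $F$ pointwise, so
\[
\|\ell\|=\|P(\ell)-P(-q)\|\le\|\ell+q\|\qquad\text{for all }\ell\in L.
\]
By homogeneity, the projection of $Y$ onto $L$ with kernel $\mathbb{R}q$ is contractive. By (iii), the line $\mathbb{R}q$ is the same for all $q\in Q$. By \eqref{eq:onesided}, $Q$ contains no antipodal pair. Hence $Q$ is a single point.
\end{proof}

Condition (iii) is typical in the Banach--Mazur compactum, the space of isometry classes of $n$-dimensional normed spaces.

\begin{fact}[Klee \cite{klee}; Bosznay and Garay \cite{bg}, see also \cite{kobos}]
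\label{fact:generic}
The strictly convex spaces form a residual subset of the Banach--Mazur compactum. For $n\ge3$, the spaces with no $1$-complemented subspace of any dimension $2,\dots,n-1$ form an open dense subset.
\end{fact}

\begin{cor}
\label{cor:generic}
Let $\dim X=n$. Statement (i) of Theorem~\ref{thm:class}
\begin{itemize}
\item[(a)] fails if $X$ has a $1$-complemented plane, and so fails for every norm when $n=2$ and for $\ell_p^n$ when $n\ge2$ and $1\le p\le\infty$;
\item[(b)] holds for $n=3$ exactly when $X$ is strictly convex and has no $1$-complemented plane;
\item[(c)] holds for a residual set of spaces in each dimension $n\ge3$, and so for norms arbitrarily close to the Euclidean norm.
\end{itemize}
\end{cor}
\begin{proof}
By the Hahn--Banach theorem, every line in a normed plane is the range of a contractive projection. So a $1$-complemented plane violates (iii), which proves (a).

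Now let $n\ge3$, and let $X$ be strictly convex with no $1$-complemented subspace of dimension $2,\dots,n-1$. Then $X$ has no contractive projection with one dimensional kernel, and a subspace of dimension at most $1$ has at most one. So (iii) holds. This gives (b) and, with Fact~\ref{fact:generic}, also (c).
\end{proof}

\subsection{Interpretation}
In the Euclidean plane, the limit sets are exactly the closed arcs of length at most $\pi/2$, including points. In $\mathbb{R}^3$, the limit set can be a circle, a full octant of the sphere, or a homeomorphic copy of any plane continuum. So it need not be spherically convex, or even path connected.

Ryu views the points of $Q$ as fixed points at infinity. The maps $V_n$ make this literal, since the rays through $Q$ consist of ordinary fixed points of $V_n$. Cosmic divergence then requires a proper retract of dimension at least $2$. In Euclidean space every non-empty closed convex set is a retract, so there is ample room. A generic norm in dimension at least $3$ leaves none.

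\subsection{Relationship to earlier work}
\label{ss:existing}
The closest result is the counter example in \cite[Section~3]{ryu}. According to \cite{gk}, Le Donne found an unpublished one in 2005. Ji et al.\ \cite{jdst} give a smooth convex loss for which directional convergence fails. These are individual examples, whereas Theorem~\ref{thm:hilbert}(a) lists every possible limit set. The weakly null behavior in \cite[Section~4]{ryu} is the case $K=\{0\}$ of Theorem~\ref{thm:hilbert}(b).

The idea of following a path with rapidly growing edges is taken from \cite{ryu}. Dominant scales are also used to prescribe the limit directions of random walks \cite[Section~6]{lw}. Successive convex penalties with small weights appear in \cite{nest} for a different dynamical system.

The necessity of acuteness is Corollary~5.3 of \cite{ryu}, whose proof needs the assumption discussed before Lemma~\ref{lem:sep}. A related restriction in metric spaces is \cite[Theorem~11]{k05}. What we add in Hilbert space is the converse, together with a proof of necessity for all non-expansive operators.

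Kohlberg and Neyman \cite{kn} showed that, in finite dimensions, $x^k/k$ converges for all $T$ exactly when the norm is strictly convex. Theorem~\ref{thm:class} is the analogue for $x^k/\|x^k\|$, and the condition on projections is what the case $\tau(T)=0$ adds. The proof of Lemma~\ref{lem:drift} measures distances to remote approximate fixed points, in the tradition of \cite{kn,lins,gv}.

For gradient flows, Do et al.\ \cite{djk} prove convergence in direction for definable potentials and give real analytic potentials for which the gradient conjecture at infinity fails. Convex potentials with non-convergent secants appear in \cite{bolte,dhl}. Those convex functions have minimizers, so their descent curves do not escape.

\section{Conclusion}
In Euclidean space, a set of limit directions must be an acute continuum, and nothing more is required. Analyticity, a convex potential, and nearly linear escape do not restrict it further, even in combination. The norm does restrict it: the cosmic convergence conjecture is true for most norms in every dimension $n\ge3$, and Theorem~\ref{thm:class} says exactly for which.

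Two cases are not settled here. In a separable Hilbert space, we have not determined exactly which weak continua with $\dim K^\perp<\infty$ occur without re-embedding. For norms that are not strictly convex, cosmic divergence always occurs, but we have not described the limit sets.

\end{document}
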